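\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\He}{He}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Worst-case tolerance of modern Hopfield networks\\ to pattern-independent synaptic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hebbian network of $N$ spins with $n$-spin interactions tolerates additive synaptic noise of mean square $\Delta\sim N^{n-1}$ for one update. We determine how much of this tolerance survives repeated updates when the noise is unrelated to the patterns but otherwise arbitrary. We fix $n\ge3$ and allow any couplings whose local fields are bounded and H\"older continuous in mean square, including Hebbian couplings at extensive load. In the presence of a fixed nonzero level of Gaussian background noise, synaptic or thermal, the worst-case tolerance for a fixed number $t$ of synchronous updates is of order $N^{\gamma_t}$, where $\gamma_t=(n-2)/(1-(n-1)^{-t})$. This exponent falls from $n-1$ towards $n-2$. For Glauber dynamics started in equilibrium within a basin with an extensive barrier, the worst-case lifetime of the memory is $\exp[\Theta(N\Delta^{-1/(n-2)})]$ when $1\ll\Delta\le(N/\ln N)^{n-2}$. Both bounds are attained by rank-one noise, which for the Hebb rule can be a constant offset of the couplings.
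\end{abstract}

\section{Introduction}

A Hopfield network~\cite{hopfield} stores binary patterns in the couplings between $N$ Ising spins and recalls them by repeatedly aligning each spin with its local field. When the spins interact in groups of $n$, the Hebb rule stores of order $N^{n-1}$ patterns with a small retrieval error~\cite{newman,krotov}. Such modern Hopfield networks also appear very tolerant of errors in their couplings. Extending Sompolinsky's work on $n=2$~\cite{sompolinsky}, Agliari and De Marzo estimated the tolerance for three noise models by a signal-to-noise analysis of a single update~\cite{agliari}.

Bhattacharjee and Martin~\cite{bm} treated independent, identically distributed additive noise together with multiplicative noise and clipping. Their estimate of the overlap after one update involves the additive noise only through its mean square, which matters once it is of order $N^{n-1}$. In particular, the estimate does not distinguish centered noise from an offset. They name other kinds of noise, and several steps of stochastic dynamics, as open directions.

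In this paper we find how far the tolerance $N^{n-1}$ extends in these two directions. We fix $n\ge3$ and consider noise of mean square $\Delta$ that is unrelated to the patterns but may be correlated in any way. The learning rule is arbitrary, subject to a regularity condition on the local fields that we verify for Hebbian and randomly diluted Hebbian couplings.

Our first result concerns $t$ synchronous updates, with $t$ fixed, in the presence of an arbitrarily small fixed level of Gaussian synaptic or thermal background noise. Let
\begin{equation}
\gamma_t=\frac{n-2}{1-(n-1)^{-t}}. \label{gamma}
\end{equation}
No noise with $\Delta\ll N^{\gamma_t}$ affects the overlap, while a rank-one noise with $\Delta\gg N^{\gamma_t}$ erases it, whichever regular couplings are used. For $n=3$ the exponents are $2,\frac43,\frac87,\frac{16}{15},\ldots$. Thus the exponent of ref.~\cite{bm} holds against all such noise for one update, and fails for two. For the Hebb rule the worst noise can be taken to be a constant offset, so the failure occurs within the noise model of ref.~\cite{bm}.

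Our second result concerns Glauber dynamics started in equilibrium within a basin that has an extensive barrier. For $1\ll\Delta\le(N/\ln N)^{n-2}$, the logarithm of the worst-case lifetime is of order $N\Delta^{-1/(n-2)}$. Hence a diverging offset, however slowly it grows, rules out a lifetime exponential in $N$.

The closest earlier work is on tensor principal component analysis, where a rank-one spike is added to a Gaussian tensor. Montanari and Richard~\cite{mr} predicted that power iteration finds the spike at a strength corresponding to $\Delta\sim N^{n-2}$. Huang et al.~\cite{huang} analyzed a bounded number of iterations. Wu and Zhou~\cite{wz} followed polynomially many by reducing the iteration to a scalar polynomial recurrence, and the growth law behind eq.~\eqref{gamma} is the one that appears there. Ben Arous, Gheissari and Jagannath~\cite{bgj} proved that below this strength, Langevin dynamics from a Gibbs initial state needs a stretched exponential time to find the spike. Our lower bound on the lifetime is a bottleneck argument in the same spirit. We also use the Gaussian conditioning method~\cite{bayati}, and a change of measure related to the one with which Das and Schramm control the background drift of Glauber dynamics in the spiked model~\cite{ds}.

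Those results concern a specified spike in an isotropic Gaussian background. Here the bounds on the damage hold for \emph{every} perturbation of a given mean square, so they show that rank one is extremal. The matching examples work against \emph{every} regular network, so no such learning rule improves the exponents. Neither proof requires solving the unperturbed dynamics.

Section~\ref{model} defines the network, and section~\ref{results} states the results. Section~\ref{sync} treats synchronous updates, section~\ref{life} treats the lifetime, and section~\ref{outlook} gives consequences and limitations. The appendices contain a covariance estimate and the facts we need about Hebbian networks.

\section{Definition of the network and of the noise}\label{model}

Fix $n\ge3$, and set $d=n-1$ and $D=\binom{N-1}{d}$. Couplings are indexed by the $n$-element subsets $S$ of $\{1,\ldots,N\}$, and we write $\sigma_S=\prod_{i\in S}\sigma_i$. An array $J$ defines an energy and local fields on $\{\pm1\}^N$,
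\begin{equation}
H^J(\sigma)=-\frac1D\sum_SJ_S\sigma_S,\qquad h^J_i(\sigma)=\frac1D\sum_{S\ni i}J_S\sigma_{S\setminus i}.
\end{equation}
In these units a single Hebbian pattern produces fields of size $1$ at that pattern. We write $|x|$ for the Euclidean norm and $\|x\|=|x|/\sqrt N$ for the root mean square. We call $J$ \emph{regular} with constant $L$ if, for all $\sigma,\sigma'$,
\begin{equation}
\|h^J(\sigma)\|\le L,\qquad \|h^J(\sigma)-h^J(\sigma')\|\le L\|\sigma-\sigma'\|^{1/2}. \label{regular}
\end{equation}

The couplings of our network are
\begin{equation}
J=A+\Gamma+\eta .
\end{equation}
The array $A$ is the output of the learning rule, and is assumed regular with $L$ independent of $N$. The background noise $\Gamma$ has independent centered Gaussian entries of variance $bD$, with $b\ge0$ fixed. It is regular with probability tending to one (appendix~\ref{hebb}). The noise under study is
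\begin{equation}
\eta_S=\eta^0_Su_S,\qquad \binom Nn^{-1}\sum_S(\eta^0_S)^2\le\Delta, \label{oblivious}
\end{equation}
where $\eta^0$ is any fixed array and $u$ is uniform on $\{\pm1\}^N$, independent of everything else. We call this \emph{oblivious noise of strength $\Delta$}. The choice $\eta^0_S=\sqrt\Delta$ is called the \emph{offset}.

To explain the role of $u$, consider the Hebbian couplings with multiplicative noise,
\begin{equation}
A_S=P_SJ^0_S,\qquad J^0_S=\sum_{\mu=1}^K\xi^\mu_S. \label{hebbrule}
\end{equation}
Here the patterns $\xi^\mu$ are independent and uniform. The $P_S$ are independent of them and of each other, with a common fixed bounded law of mean $1$; after rescaling, this includes random deletion. Multiplying every state and pattern componentwise by $u$, and every coupling by $u_S$, preserves the dynamics and all overlaps. It also preserves the joint law of the patterns, the cue and the background noise. Therefore, for the Hebb rule, eq.~\eqref{oblivious} is equivalent to adding the fixed array $\eta^0$, and the offset is equivalent to adding $\sqrt\Delta$ to every coupling. For a general rule, $u$ expresses that the rule does not know the noise, which it could otherwise subtract.

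Our theorems hold for arbitrary sequences of deterministic $A$, $\eta^0$, patterns and cues. Random ones are covered by conditioning. All limits are as $N\to\infty$. The notation $X=O_P(x)$ means that $X/x$ is bounded in probability, and $X=o_P(x)$ that it tends to zero in probability. Positive constants $c,C$ may depend on the fixed parameters but not on $N$, $\Delta$ or $\eta^0$.

\section{Retrieval, tolerance and lifetime}\label{results}

Starting from a cue $\sigma(0)$, the synchronous dynamics is
\begin{equation}
\sigma(k+1)=\sgn y(k),\qquad y(k)=h^{A+\Gamma+\eta}(\sigma(k))+z(k), \label{dynamics}
\end{equation}
where the thermal fields $z_i(k)$ are independent centered Gaussians of variance $T\ge0$. For $T=0$ this is the update of ref.~\cite{bm}. Let $\sigma^0(k)$ be the trajectory with $\eta=0$ and the same cue, $\Gamma$ and $z$. The overlap of $\sigma$ with a pattern $\xi$ is $\ip\sigma\xi/N$.

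\begin{theorem}\label{thm1}
Fix $n\ge3$, $t\ge1$, $L$, and $b,T\ge0$ with $b+T>0$. Let $A$ be regular with constant $L$, and let the cue be arbitrary.
\begin{enumerate}
\item[(a)] If $\Delta/N^{\gamma_t}\to0$, then for every oblivious noise of strength $\Delta$ and every $k\le t$, the states $\sigma(k)$ and $\sigma^0(k)$ differ at $o_P(N)$ sites.
\item[(b)] If $\Delta/N^{\gamma_t}\to\infty$ and $\eta$ is the offset, then $|\ip{\sigma(k)}u|/N\to1$ in probability for every fixed $k\ge t$. In particular, the overlap of $\sigma(k)$ with any given pattern tends to zero in probability.
\end{enumerate}
\end{theorem}

For long times we use Glauber dynamics at inverse temperature $\beta$, and absorb $\Gamma$ into $A$. At each step a uniformly chosen spin $\sigma_i$ is redrawn with mean $\tanh\beta h_i^{A+\eta}(\sigma)$. The basin of a pattern $\xi$ is $\Omega=\{\sigma:\ip\sigma\xi\ge m_0N\}$. Its boundary $\partial\Omega$ consists of the states of $\Omega$ that have a neighbor outside it. Let $\pi\propto e^{-\beta H^A}$ be the unperturbed Gibbs measure conditioned on $\Omega$. We say that the basin has an \emph{extensive barrier} if
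\begin{equation}
\pi(\partial\Omega)\le e^{-aN} \label{barrier}
\end{equation}
for a fixed $a>0$. We draw the initial state from $\pi$, independently of $u$. The \emph{lifetime} $\tau$ is the first time at which the state is outside $\Omega$.

\begin{theorem}\label{thm2}
Fix $n\ge3$, $L$, $0<\beta<\infty$, $0<m_0<1$ and $a>0$. Let $A$ be regular with constant $L$ and satisfy eq.~\eqref{barrier}. Suppose that $\Delta\to\infty$ and $\Delta\le(N/\ln N)^{n-2}$, and set $\Lambda=N\Delta^{-1/(n-2)}$. There are constants $c,C>0$ such that
\begin{enumerate}
\item[(a)] $\Prob(\tau\ge e^{c\Lambda})\to1$ for every oblivious noise of strength $\Delta$;
\item[(b)] $\Prob(\tau\le e^{C\Lambda})\to1$ for the offset.
\end{enumerate}
\end{theorem}

The next statement shows that both theorems apply to working Hebbian memories at extensive load. It is a variant of Newman's results~\cite{newman} and is proved in appendix~\ref{hebb}.

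\begin{proposition}\label{prop}
Let $A$ be given by eq.~\eqref{hebbrule}, with $K\le\alpha D$ for a fixed $\alpha>0$. The following hold with probability tending to one.
\begin{enumerate}
\item[(i)] $A$ and $A+\Gamma$ are regular with a constant independent of $N$.
\item[(ii)] Let the cue be $\xi^1$ with each spin flipped independently with a fixed probability $\delta<1/2$. Take $m_0$ close enough to $1$, and then $\alpha,b,T$ small enough. For any fixed $t$, the states $\sigma^0(1),\ldots,\sigma^0(t)$ lie in the basin of $\xi^1$. For large enough $\beta$, this basin has an extensive barrier for $A+\Gamma$.
\end{enumerate}
\end{proposition}

Two facts are used in both main proofs. The first is hypercontractivity~\cite[Theorem 9.21]{odonnell}. A polynomial $F(u)$ of degree at most $p$ satisfies $(\E|F|^q)^{1/q}\le(q-1)^{p/2}(\E|F|^2)^{1/2}$ for $q\ge2$. Minkowski's inequality extends this to vector-valued $F$. Hence $\E|F|^2\le v^2$ implies
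\begin{equation}
\Prob(|F|>vx^p)\le Ce^{-cx^2}\qquad(x>0). \label{hyper}
\end{equation}

The second is the form of the offset. Let $G=\ip u\sigma/\sqrt N$, and let $\He_d$ be the monic Hermite polynomial of degree $d$. Uniformly in $i$ and $\sigma$,
\begin{align}
u_ih^\eta_i(\sigma)&=(1+o(1))\sqrt\Delta\,N^{-d/2}\Big[\He_d(G)+O\big(N^{-1/2}(1+|G|)^{d-1}\big)\Big], \label{offsetfield}\\
|H^\eta(\sigma)|&\le C\sqrt\Delta\,N^{-(n-2)/2}(1+|G|)^n. \label{offsetenergy}
\end{align}
Indeed, $u_ih_i^\eta$ and $-H^\eta$ are $\sqrt\Delta/D$ times elementary symmetric polynomials in the signs $u_j\sigma_j$, with $j\ne i$ in the first case. For $M$ signs with sum $X$, these polynomials obey $(k+1)e_{k+1}=Xe_k-(M-k+1)e_{k-1}$. Thus $k!\,e_kN^{-k/2}$ obeys the Hermite recurrence in $X/\sqrt N=G+O(N^{-1/2})$, with coefficients changed by $O(1/N)$.

\section{Tolerance after several synchronous updates}\label{sync}

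Define
\begin{equation}
s=\max\big(1,\sqrt{\Delta N/D}\big),\qquad g_0=1,\qquad g_{k+1}=sg_k^d .
\end{equation}
Then $g_t=s^{(d^t-1)/(d-1)}$. Under the hypothesis of part (a) of Theorem~\ref{thm1} we have $g_t/\sqrt N\to0$. Under that of part (b) we have $g_t/\sqrt N\to\infty$ and $s\to\infty$.

The idea is as follows. A noise field of Euclidean norm $g$ passes about $g^2$ nats of information on $u$ to the next state. By eq.~\eqref{hyper}, a state with that much information can excite a noise field of norm at most about $sg^d$. The offset saturates both steps.

\subsection{Conditioning on the past fields}

Write $\varphi(k)=h^\eta(\sigma(k))$. Let $\F_k$ be generated by $y(0),\ldots,y(k-1)$, so that it determines $\sigma(0),\ldots,\sigma(k)$. For fixed states $\sigma_0,\ldots,\sigma_k$, consider the covariance matrix of the Gaussian vector $(h^\Gamma(\sigma_j)+z(j))_{j\le k}$. Its norm is bounded, because $\ip v{h^\Gamma(\sigma)}$ has variance at most $nb|v|^2$. Let $\kappa_k$ be its smallest eigenvalue, evaluated at $\sigma_j=\sigma(j)$. It is $\F_k$-measurable and nonincreasing in $k$.

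On the event that the trajectory is $\sigma_0,\ldots,\sigma_k$, the fields $y(0),\ldots,y(k)$ equal the vectors computed from these fixed states, which are jointly Gaussian given $u$. That event is determined by the first $k$ of these vectors, so the usual regression formula applies. Given $u$ and $\F_k$, and provided $\kappa_k>0$, the field $y(k)$ is Gaussian with mean $\bar y(k)+\psi(k)$ and covariance $\Sigma_k$, where
\begin{equation}
\psi(k)=\varphi(k)-R_k\big(\varphi(j)\big)_{j<k},\qquad \Sigma_k\succeq\kappa_kI,\qquad \|R_k\|_{\rm op}\le C/\kappa_k. \label{regression}
\end{equation}
Here $\bar y(k)$, $\Sigma_k$ and $R_k$ are functions of the past fields that involve neither $u$ nor $\eta^0$. On an enlarged probability space we may therefore write
\begin{equation}
y(k)=w(k)+\psi(k)+\sqrt{\kappa_k}\,\zeta,\qquad w(k)=\bar y(k)+(\Sigma_k-\kappa_kI)^{1/2}\zeta', \label{split}
\end{equation}
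where $\zeta,\zeta'$ are standard Gaussian vectors, independent of each other and of $(u,\F_k)$.

\begin{lemma}\label{info}
Suppose that $k=0$ or $1/\kappa_{k-1}=O_P(1)$. Let $F$ be a vector-valued polynomial in $u$ of degree at most $p$. Let its coefficients depend only on $\F_k$ and on auxiliary variables independent of $(u,\F_k)$. Suppose that for every value of the coefficients, the average of $|F|^2$ over the cube is at most $v^2$. Then $|F(u)|=O_P(vg_k^p)$. In particular, $|\varphi(k)|=O_P(g_{k+1})$.
\end{lemma}

\begin{proof}
The last assertion is the case $F_i=u_i\varphi_i(k)$. This polynomial has degree $d$, and the average of $|F|^2$ is $nD^{-2}\sum_S(\eta^0_S)^2\le\Delta N/D\le s^2$.

We use induction on $k$. The induction hypothesis gives $|\varphi(j)|=O_P(g_k)$ for $j<k$. By eq.~\eqref{regression},
\[
Q=\sum_{j<k}\ip{\psi(j)}{\Sigma_j^{-1}\psi(j)}=O_P(g_k^2),
\]
where a term is read as infinite if $\kappa_j=0$.

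Let $\Prob_0$ be the law under which the fields are generated without $\eta$, while $u$ is independent and uniform. Under both laws we regard $\psi(j)$ and $Q$ as the same functions of $u$ and the fields. On $\{Q<\infty\}$, the density of $\Prob$ with respect to $\Prob_0$ for $(u,y(0),\ldots,y(k-1))$ is
\[
\mathcal L=\prod_{j<k}\exp\Big(\ip{\psi(j)}{\Sigma_j^{-1}(y(j)-\bar y(j))}-\tfrac12\ip{\psi(j)}{\Sigma_j^{-1}\psi(j)}\Big).
\]
Integrating out the fields in reverse order gives $\E_0[\mathcal L^2e^{-Q};Q<\infty]\le1$. By Cauchy--Schwarz, any event $E$ determined by these variables and the auxiliary ones satisfies
\[
\Prob(E,\ Q\le Mg_k^2)\le e^{Mg_k^2/2}\,\Prob_0(E)^{1/2}.
\]
Take $E=\{|F|>v(xg_k)^p\}$. Under $\Prob_0$ the coefficients of $F$ are independent of $u$, so eq.~\eqref{hyper} yields
\[
\Prob(E)\le\Prob(Q>Mg_k^2)+Ce^{(M-cx^2)g_k^2/2}.
\]
Since $g_k\ge1$, this is as small as we wish if first $M$ and then $x$ are taken large.
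\end{proof}

\begin{lemma}\label{nondeg}
If $b+T>0$ and $g_k=O(\sqrt N)$, then $1/\kappa_k=O_P(1)$.
\end{lemma}

For $T>0$ this is immediate, since $\kappa_k\ge T$. For $T=0$ it says that the frozen couplings $\Gamma$ supply new randomness at each step. That case is proved in appendix~\ref{cov}.

\subsection{Arbitrary oblivious noise}

We prove Theorem~\ref{thm1}(a). Since $g_t=o(\sqrt N)$, the two lemmas give $\|\varphi(k)\|=o_P(1)$ for all $k<t$. Suppose that $\|\sigma(k)-\sigma^0(k)\|=o_P(1)$, as is true for $k=0$. By regularity of $A$ and $\Gamma$, the fields of the two trajectories satisfy $\|y(k)-y^0(k)\|=o_P(1)$. For any $\varepsilon>0$, the fraction of sites at which their signs differ is at most
\[
\frac1N\#\{i:|y^0_i(k)|\le\varepsilon\}+\varepsilon^{-2}\|y(k)-y^0(k)\|^2 .
\]
By eq.~\eqref{split}, the first term has conditional mean at most $\varepsilon/\sqrt{\kappa^0_k}$, where $\kappa_k^0$ refers to the unperturbed trajectory. Lemma~\ref{nondeg} with $\eta=0$ gives $1/\kappa^0_k=O_P(1)$. Letting $N\to\infty$ and then $\varepsilon\to0$ completes the induction. \qed

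\subsection{The offset}

We prove Theorem~\ref{thm1}(b). Every subsequence has a further subsequence along which, for some $0\le\ell<t$, we have $g_\ell=O(\sqrt N)$ and $g_{\ell+1}/\sqrt N\to\infty$. It suffices to work along such a subsequence. Both lemmas then apply for all $k\le\ell$.

Let $G_k=\ip u{\sigma(k)}/\sqrt N$ and $\theta_k=\min_i|\varphi_i(k)|$. We claim that for each $k\le\ell$ the $N$ numbers $u_i\varphi_i(k)$ have a common sign with probability tending to one, and that
\begin{equation}
\frac{g_{k+1}}{\sqrt N\,\theta_k}=O_P(1). \label{claim}
\end{equation}
For $k=0$ this follows from eq.~\eqref{offsetfield}. The prefactor there is of order $s/\sqrt N$, the variable $G_0$ converges in law to a standard Gaussian, and $\He_d$ has finitely many zeros.

Assume the claim for some $k<\ell$. Use eq.~\eqref{split}, omit the argument $k$, and let $f(x)=\erf(x/\sqrt{2\kappa_k})$. Given $u$, $\F_k$ and $\zeta'$, the new spins are independent with means $f(w_i+\psi_i)$. Hence
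\[
G_{k+1}=N^{-1/2}\sum_iu_if(w_i+\psi_i)+O_P(1).
\]
The Lipschitz constant of $f$ is $O_P(1)$, and $|\psi-\varphi|=O_P(g_k)$. Replacing $\psi$ by $\varphi$ therefore costs $O_P(g_k)$. Moreover, $N^{-1/2}\sum_iu_if(w_i)=O_P(g_k)$ by Lemma~\ref{info} with $p=1$. This last bound shows that the network cannot cancel the effect of the offset. We obtain
\begin{equation}
G_{k+1}=N^{-1/2}\sum_iu_i\big[f(w_i+\varphi_i)-f(w_i)\big]+O_P(g_k). \label{growth}
\end{equation}
Since $f$ is increasing, all terms of the sum have the common sign of the $u_i\varphi_i$.

Because $g_{k+1}=O(\sqrt N)$, Lemma~\ref{info} and regularity show that $\|y\|$ and $\|\psi\|$, and hence $\|w\|$, are $O_P(1)$. At least half of the sites have $|w_i|\le2\|w\|$. At each of them, the term in eq.~\eqref{growth} has magnitude at least
\[
f'(2\|w\|+1)\min(\theta_k,1),\qquad\text{where }1/f'(2\|w\|+1)=O_P(1).
\]
Using eq.~\eqref{claim} and $g_{k+1}/g_k\ge s\to\infty$, we find $g_{k+1}/|G_{k+1}|=O_P(1)$. In particular $|G_{k+1}|\to\infty$ in probability, so the leading term of $\He_d$ dominates in eq.~\eqref{offsetfield}. This proves the claim for $k+1$.

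For $k=\ell$ the claim gives $\theta_\ell\to\infty$ in probability. The remaining field $y(\ell)-\varphi(\ell)$ has root mean square $O_P(1)$, so it reaches $\theta_\ell$ in magnitude at only $o_P(N)$ sites. Thus $\sigma(\ell+1)$ agrees with $u$ or with $-u$ at all but $o_P(N)$ sites. In such a state, eq.~\eqref{offsetfield} shows that the $u_ih_i^\eta$ have a common sign and magnitude $(1+o_P(1))\sqrt\Delta\to\infty$. The same argument then applies at each later step. Finally, $\ip u\xi=O_P(\sqrt N)$ for any given pattern $\xi$. \qed

\section{Lifetime of a memory}\label{life}

Put $V=-H^\eta$. For a fixed state, $V$ is a polynomial of degree $n$ in $u$, with
\begin{equation}
\E V^2\le\frac{\Delta N}{nD}\le C\Lambda^{2-n}\to0 . \label{varV}
\end{equation}
Hence the event $\mathcal E=\{|V(\sigma(0))|\le1\}$ has probability tending to one. For fixed $u$, the measure $\pi e^{\beta V}$ is the restriction to $\Omega$ of an invariant measure of the perturbed dynamics. Induction on $k$ therefore gives
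\begin{equation}
\Prob\big(\mathcal E,\ \tau>k,\ \sigma(k)=\sigma\mid u\big)\le e^\beta\pi(\sigma)e^{\beta V(\sigma)}. \label{dominate}
\end{equation}

\subsection{Arbitrary oblivious noise}

We prove Theorem~\ref{thm2}(a). By eqs.~\eqref{hyper} and~\eqref{varV}, every fixed state satisfies $\Prob(V>\varepsilon\Lambda)\le C\exp(-c\varepsilon^{2/n}\Lambda)$.

Call a step $k<\tau$ \emph{dangerous} if $V(\sigma(k))\le\varepsilon\Lambda$ and, in addition, either $\sigma(k)\in\partial\Omega$ or flipping the chosen spin would raise $V$ above $\varepsilon\Lambda$. On $\mathcal E$, and for large $N$, the dynamics cannot leave $\Omega$ without a dangerous step. Neither $\pi$ nor the choice of spin depends on $u$. By eq.~\eqref{dominate}, the probability that $\mathcal E$ holds and a given step is dangerous is thus at most
\[
e^{\beta+\beta\varepsilon\Lambda}\Big[e^{-aN}+Ce^{-c\varepsilon^{2/n}\Lambda}\Big].
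\]
Since $n>2$, we can fix $\varepsilon>0$ with $\beta\varepsilon\le c\varepsilon^{2/n}/2$. As $\Lambda=o(N)$, the bound is then at most $Ce^{-c'\Lambda}$ for some $c'>0$. Summing over the first $e^{c'\Lambda/2}$ steps proves the assertion. \qed

\subsection{The offset}

We prove Theorem~\ref{thm2}(b) by following the rescaled alignment with $u$. Set
\[
r=\sqrt{\Lambda/N}\to0,\qquad Y=\frac{G}{\sqrt\Lambda}=\frac{\ip u\sigma}{rN},
\]
and write $h=h^A(\sigma)$ and $\varphi=h^\eta(\sigma)$. We have $\sqrt\Delta=r^{1-d}$. For large $N$, eqs.~\eqref{offsetfield} and~\eqref{offsetenergy} give
\begin{equation}
|V|\le C\Lambda\max(1,|Y|)^n,\qquad|\varphi_i|\le2r\max(1,|Y|)^d,\qquad \frac{u_i\varphi_i}{rY^d}\ge\frac12\ \text{ if }|Y|\ge1. \label{scaled}
\end{equation}
The expected change of $Y$ in one step is $\omega/N$, where
\begin{align}
\omega&=\frac1{rN}\sum_iu_i\big[\tanh\beta(h_i+\varphi_i)-\sigma_i\big] \label{drift1}\\
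&=\frac W{\sqrt\Lambda}+\frac1{rN}\sum_iu_i\big[\tanh\beta(h_i+\varphi_i)-\tanh\beta h_i\big] \label{drift2}
\end{align}
and $W=N^{-1/2}\sum_iu_i(\tanh\beta h_i-\sigma_i)$.

\paragraph{Strong fields.} With probability tending to one, $|\ip u\xi|\le m_0N/2$. For such $u$, every $\sigma\in\Omega$ has $|\ip u\sigma|\le(1-m_0/2)N$. Suppose that $r|Y|^d\ge M_1$, where $M_1\ge1$. Then all $|\varphi_i|\ge M_1/2$, while $|h_i|>M_1/4$ on a fraction at most $16L^2/M_1^2$ of the sites. We fix $M_1$ so large that this forces
\[
\sgn(Y^d)\,\frac1N\sum_iu_i\tanh\beta(h_i+\varphi_i)\ge1-\frac{m_0}4 .
\]
Equation~\eqref{drift1} then gives $\sgn(Y^d)\,\omega\ge m_0/4r\ge1$.

\paragraph{Weak fields.} Suppose that $r|Y|^d<M_1$. Then all $|\varphi_i|\le2M_1$, and at least half of the sites have $|h_i|\le2L$. The last term of eq.~\eqref{drift2} has magnitude at most $2\beta\max(1,|Y|)^d$. If $|Y|\ge1$, it has the sign of $Y^d$ and magnitude at least $c_1|Y|^d$. Also, a step flips a spin with probability at least $c_2$. The constants $c_1,c_2\in(0,1]$ depend only on $\beta$, $L$ and $M_1$.

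\paragraph{Exceptional states.} For constants $M_2,Y_0\ge1$ to be chosen, let
\[
\mathcal B=\big\{\sigma\in\Omega:\ |W|>M_2\sqrt\Lambda\,\max(Y_0,|Y|)^{n/2}\big\}.
\]
If $M_2$ is large enough, eq.~\eqref{scaled} gives $\beta V\le W^2/16$ on $\mathcal B$. For a fixed state, Hoeffding's inequality gives $\Prob(|W|>x)\le2e^{-x^2/8}$, so $\E e^{3W^2/32}\le C$. Averaging eq.~\eqref{dominate} over $u$, we obtain
\begin{equation}
\Prob\big(\mathcal E,\ \tau>k,\ \sigma(k)\in\mathcal B\big)\le C\exp\big(-M_2^2Y_0^n\Lambda/32\big). \label{bad}
\end{equation}
Since $d>n/2$, for any $M_2$ we can take $Y_0$ so large that $M_2Y_0^{n/2}\le c_1Y_0^d/2$. On $\Omega\setminus\mathcal B$ we then have, for large $N$,
\begin{equation}
\sgn(Y^d)\,\omega\ge1\ \text{ if }|Y|>Y_0,\qquad|\omega|\le(2\beta+1)Y_0^d\ \text{ if }|Y|\le Y_0. \label{drift3}
\end{equation}

\paragraph{Escape.} Let $\lambda=(2\beta+2)Y_0^d\Lambda/c_2$. On $[-Y_0-1,Y_0+1]$ define $\Phi(x)=e^{\lambda x}$ for odd $n$ and $\Phi(x)=\cosh\lambda x$ for even $n$. Extend $\Phi$ along its tangents to a convex function on the line.

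Consider a state in $\Omega\setminus\mathcal B$. If $|Y|>Y_0$, then $\Phi'(Y)$ has the sign of $Y^d$. By convexity and eq.~\eqref{drift3}, the expected increase of $\Phi(Y)$ in one step is at least $|\Phi'(Y)|/N$.

If $|Y|\le Y_0$, we use the fluctuations. A flip changes $Y$ by $2/\sqrt{N\Lambda}$, and $\lambda/\sqrt{N\Lambda}=O(r)\to0$. Hence $\Phi''\ge\lambda^2\Phi(Y)/2$ within one jump of $Y$. Taylor's formula bounds the expected increase from below by
\[
\frac{\lambda\Phi(Y)}N\Big[\frac{c_2\lambda}\Lambda-(2\beta+1)Y_0^d\Big]=\frac{\lambda Y_0^d\,\Phi(Y)}N .
\]

In both cases the expected increase is at least $e^{-\lambda(Y_0+1)}/N$. On the other hand, $|\Phi(Y)|\le(1+\lambda\sqrt N)e^{\lambda(Y_0+1)}$ for every state. Let $\tau'$ be the first time outside $\Omega\setminus\mathcal B$. For every $u$ with $|\ip u\xi|\le m_0N/2$, optional stopping gives
\[
\E[\tau'\mid u]\le2N(1+\lambda\sqrt N)e^{2\lambda(Y_0+1)}\le\exp(C_1Y_0^n\Lambda).
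\]
Here we used $\Lambda\ge\ln N$, and $C_1$ depends on neither $M_2$ nor $Y_0$.

By Markov's inequality, $\tau'<\exp((C_1+1)Y_0^n\Lambda)$ with probability tending to one. We now choose $M_2$ large enough that also $M_2^2\ge32(C_1+2)$, and then choose $Y_0$. Summing eq.~\eqref{bad} over this many steps shows that, with probability tending to one, the state at time $\tau'$ is not in $\mathcal B$. Hence $\tau=\tau'$. \qed

\section{Discussion and outlook}\label{outlook}

Theorem~\ref{thm1} applies directly to the zero-temperature model of ref.~\cite{bm}, with independent Gaussian additive noise of mean $\sqrt\Delta$ and variance $bD$. For example, take $n=3$, small fixed $\alpha,b>0$, and mean $N^{0.7}$. The mean contributes a fraction of order $N^{-0.6}$ to the mean square of the noise, and the first update retrieves the pattern as well as it would with centered noise. But $1.4>\gamma_2=4/3$, so after the second update almost all spins point the same way. With centered noise, the same network retains the pattern for any fixed number of steps, by Proposition~\ref{prop}.

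The theorem also gives capacities. Hebbian couplings have mean square $K$, so errors of a fixed relative size $\varepsilon$ have $\Delta=\varepsilon^2K$. Take $K=O(N^{n-1})$, $t\ge2$, and a small fixed nonzero background noise. Retrieval for $t$ steps then survives every pattern-independent error of this size when $K\ll N^{\gamma_t}$, and is destroyed by an offset when $K\gg N^{\gamma_t}$. If each stored pattern instead adds a fixed bias $\varepsilon>0$ to every coupling, then $\Delta=\varepsilon^2K^2$ and the threshold is $K\sim N^{\gamma_t/2}$.

These effects cannot be seen in the first two moments of the noise. The entries $\sqrt\Delta\,u_S$ are centered and pairwise independent. Yet they limit the lifetime to $e^{o(N)}$ even when $\Delta$ diverges very slowly, whereas independent Gaussian entries with variance a small multiple of $N^{n-1}$ leave an extensive barrier.

Several cases remain open. Theorem~\ref{thm1} excludes $b=T=0$, and some such restriction is necessary. With one pattern and no background noise, eq.~\eqref{offsetfield} shows that the pattern remains a fixed point, with probability tending to one, under an offset with $\Delta\ll N^{n-1}$. We expect that interference between extensively many patterns can replace the background noise, but we have not proved this. Nor have we verified regularity for clipped couplings at extensive load. It would also be interesting to find the law of the overlap when $\Delta$ is of order $N^{\gamma_t}$, and the constant in the exponent of the lifetime.

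\appendix

\section{Covariance of the fields along a trajectory}\label{cov}

We prove Lemma~\ref{nondeg} for $b>0$. We first show that the covariance is nondegenerate when the states are well separated, and then that the trajectory has this property.

Let $\sigma_0,\ldots,\sigma_k$ be fixed states whose matrix of overlaps has smallest eigenvalue at least $\chi>0$. For vectors $v_0,\ldots,v_k$, define the symmetric tensor
\[
M_{i_1\ldots i_n}=\sum_{j=0}^k\sum_{a=1}^nv_{j,i_a}\prod_{a'\ne a}\sigma_{j,i_{a'}},
\]
with repeated indices allowed. The variance of $\sum_j\ip{v_j}{h^\Gamma(\sigma_j)}$ is $b/(n!D)$ times the sum of $M^2$ over tuples of distinct indices. The tuples with a repeated index contribute at most $CN^{d-1}\sum_j|v_j|^2$ to the full sum $|M|^2$.

Let $\sigma_l^*$ be the dual basis in the span of the states, so that $\ip{\sigma_l^*}{\sigma_j}=\delta_{lj}$ and $|\sigma^*_l|\le(\chi N)^{-1/2}$. Because $d\ge2$, contracting $d$ indices of $M$ with $\sigma_l^*$ removes all terms with $j\ne l$. It leaves the vector
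\[
x_l=v_l+d\ip{v_l}{\sigma_l^*}\sigma_l,\qquad\text{so that}\qquad v_l=x_l-\frac dn\ip{x_l}{\sigma_l^*}\sigma_l .
\]
Therefore $|v_l|\le(1+\chi^{-1/2})(\chi N)^{-d/2}|M|$, and $|M|^2\ge c(\chi)N^d\sum_j|v_j|^2$. The repeated indices are negligible in comparison. For large $N$, the smallest eigenvalue of the covariance is thus at least $b\,c'(\chi)>0$.

It remains to show that the inverse of the overlap matrix of $\sigma(0),\ldots,\sigma(k)$ has norm $O_P(1)$ when $g_k=O(\sqrt N)$. This is trivial for $k=0$. Assume it for $k-1$, so that $1/\kappa_{k-1}=O_P(1)$. Lemma~\ref{info} gives $|\varphi(k-1)|=O_P(\sqrt N)$, and regularity gives $\|y(k-1)\|=O_P(1)$.

By eq.~\eqref{split}, we can write $y(k-1)=x+\sqrt{\kappa_{k-1}}\,\zeta$, where $\zeta$ is independent of $(x,\F_{k-1})$ and $\|x\|=O_P(1)$. At least half of the sites have $|x_i|\le2\|x\|$. At these sites the new spins are conditionally independent, and each takes either sign with probability at least some $p$ with $1/p=O_P(1)$.

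Divide the sites into at most $2^k$ classes according to $(\sigma_i(0),\ldots,\sigma_i(k-1))$. One class contains at least $N/2^{k+1}$ of the sites just described. With probability tending to one, $\sigma(k)$ takes each sign on at least $pN/2^{k+2}$ sites of that class. Every vector in the span of the earlier states is constant on the class. The squared distance of $\sigma(k)$ from that span is therefore at least $pN/2^{k+2}$.

Adding $\sigma(k)$ thus multiplies the determinant of the overlap matrix by at least $p/2^{k+2}$. Since the trace of the matrix is $k+1$, this completes the induction. \qed

\section{Regularity and retrieval for Hebbian couplings}\label{hebb}

We prove Proposition~\ref{prop}. Write $\xi=\xi^1$ and
\[
A_S+\Gamma_S=\xi_S+B_S+U_S,\qquad B_S=\sum_{\mu\ge2}\xi^\mu_S,\qquad U_S=\Gamma_S+(P_S-1)J^0_S .
\]
The estimates below hold with probability tending to one, and their constants are uniform for $\alpha\le1$.

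\paragraph{The retrieved pattern.} If $\sigma$ and $\sigma'$ differ on a fraction $\varepsilon$ of the sites, then $\sigma_{S\setminus i}\ne\sigma'_{S\setminus i}$ for at most $2d\varepsilon D$ sets $S\ni i$. Hence the array $\xi_S$ is regular. At overlap $m$, its fields are $\xi_i(m^d+O(1/N))$ and its energy is $-Nm^n/n+O(1)$.

\paragraph{The independent noise.} The $J_S^0$ are pairwise independent, with fourth moment at most $3K^2$ and eighth moment $O(K^4)$. Since $N/D\to0$, Chebyshev's inequality gives $\sum_{S\ni i}(J^0_S)^4\le4K^2D$ for all $i$.

Given the patterns, the $U_S$ are independent, centered and subgaussian, with variance proxies $\nu_S=bD+C(J^0_S)^2$. For a unit vector $v$, the variable $\ip v{h^U(\sigma)-h^U(\sigma')}$ therefore has variance proxy at most
\[
\frac n{D^2}\sum_iv_i^2\sum_{S\ni i}\nu_S\big(\sigma_{S\setminus i}-\sigma'_{S\setminus i}\big)^2\le C(\alpha+b)\sqrt\varepsilon,
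\]
by Cauchy--Schwarz. Likewise $\ip v{h^U(\sigma)}$ has variance proxy at most $C(\alpha+b)$. We take a union bound over the states and over a $\frac12$-net of the unit sphere with at most $5^N$ points. Since $\|\sigma-\sigma'\|=2\sqrt\varepsilon$, this shows that $U$ is regular with constant $C\sqrt{\alpha+b}$. The case $P_S=1$ shows that $\Gamma$ is regular. Also,
\[
|H^U(\sigma)|=|\ip\sigma{h^U(\sigma)}|/n\le CN\sqrt{\alpha+b}.
\]

\paragraph{The other patterns.} Let $B[v_1,\ldots,v_n]=\sum B_{\{i_1,\ldots,i_n\}}v_{1,i_1}\cdots v_{n,i_n}$, summed over distinct indices. Let $x$ be a unit vector independent of $B$. We claim that for all unit vectors $v_a$,
\begin{equation}
|B[v_1,\ldots,v_n]|\le CN^{n/2},\qquad|B[x,v_2,\ldots,v_n]|\le C\alpha^{1/2d}N^{n/2}. \label{tensor}
\end{equation}

Color the sites independently and uniformly with $n$ colors, and let $v_a'$ be the restriction of $v_a$ to color $a$. Then $B[v_1,\ldots,v_n]$ is $n^n$ times the average over colorings of $\sum_{\mu\ge2}\prod_a\ip{\xi^\mu}{v'_a}$. We bound the $L^q$ norms of the two suprema, with $q=\sqrt N$. By Minkowski's inequality we may fix the coloring.

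The sum is affine in each pattern component. By Jensen's inequality, we may replace these components by standard Gaussians at the cost of a factor $(\pi/2)^{n/2}$. It thus suffices to treat $\sum_\mu\prod_a(X_av_a)_\mu$, where $X_1,\ldots,X_n$ are independent $(K-1)\times N$ standard Gaussian matrices and $|v_a|\le1$.

Given $X_1,\ldots,X_d$, this sum is Gaussian. By H\"older's inequality, its standard deviation is at most $\prod_{a\le d}|X_av_a|_{2d}$, where $|\cdot|_{2d}$ is the $\ell^{2d}$ norm. A net of $e^{CN}$ tuples determines the supremum of a multilinear form within a factor of two. The conditional $L^q$ norm of the supremum is therefore at most
\[
C\sqrt N\prod_{a\le d}\sup_{v_a}|X_av_a|_{2d}.
\]
Chevet's inequality gives $\E\sup_{|v|\le1}|X_av|_{2d}\le C(K^{1/2d}+\sqrt N)$, and for one fixed $v$ the mean is at most $CK^{1/2d}$. Both quantities are $1$-Lipschitz functions of $X_a$, so by Gaussian concentration their $L^q$ norms exceed their means by at most $C\sqrt q$; see ref.~\cite{vershynin} for both tools. Since $K^{1/2d}\le\alpha^{1/2d}\sqrt N$, Markov's inequality proves eq.~\eqref{tensor}.

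We have $\ip v{h^B(\sigma)}=B[v,\sigma,\ldots,\sigma]/(d!D)$. The first bound in eq.~\eqref{tensor} gives $\|h^B(\sigma)\|\le C$ and $\|h^B(\sigma)-h^B(\sigma')\|\le C\|\sigma-\sigma'\|$. Thus $B$ is regular, and part (i) follows.

\paragraph{Retrieval.} Let $\rho=\|\sigma-\xi\|=\sqrt{2(1-m)}$ and $\epsilon_0=\alpha^{1/2d}+\sqrt b+\sqrt T$. Expand $\sigma=\xi+(\sigma-\xi)$, and apply the second bound in eq.~\eqref{tensor} to every term that contains $\xi$. Uniformly in $\sigma$, this gives
\[
\|h^B(\sigma)\|\le C(\epsilon_0+\rho^d),\qquad|H^B(\sigma)|\le CN(\epsilon_0+\rho^n).
\]
For $m>0$ we have $|\sgn y_i-\xi_i|\le2|y_i-m^d\xi_i|/m^d$. If $m\ge1/2$, one update therefore leads to a state at distance at most $C(\epsilon_0+\rho^d)$ from $\xi$. As $d\ge2$, the ball $\rho\le\rho_0$ is preserved for any fixed number of steps, provided first $\rho_0$ and then $\epsilon_0$ are small. This ball is the basin with $m_0=1-\rho_0^2/2$.

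The cue is also independent of $B$. By eq.~\eqref{tensor}, the first update leads to distance at most $C\epsilon_0(1-2\delta)^{-d}$, which is inside the ball for small $\epsilon_0$.

Finally, on the boundary of the basin,
\[
\frac{H^{A+\Gamma}(\sigma)-H^{A+\Gamma}(\xi)}N\ge\frac{\rho_0^2}{2n}-C(\epsilon_0+\rho_0^n)-o(1)\ge\frac{\rho_0^2}{4n}
\]
for small $\rho_0$ and $\epsilon_0$. Hence $\pi(\partial\Omega)\le2^N\exp(-\beta N\rho_0^2/4n)$, which is at most $e^{-N}$ for large $\beta$. This proves part (ii). \qed

\end{document}
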